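# How Small Must the Construction Set Be? A Sharp Bound for the Cross-Validated LASSO with Correlated Noise Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-$n_v$-out cross-validation tunes the LASSO on construction sets of size $n_c$ and applies the chosen penalty to all $n$ observations. We determine how large $n_c/n$ can be if this procedure is to select the true model. The setting is a Gaussian linear model with well-conditioned true variables, the irrepresentable condition and strong signals. We assume a fine deterministic grid, and growth conditions on $n_c$ and on the effective number of noise variables. The correlation among the noise variables is otherwise unrestricted, and the number of splits is arbitrary. Every such design has a critical construction fraction, which we identify. When the $d$ true variables are independent of each other and of the noise variables, the worst-case critical fraction is exactly $(d+1)^{-2}$. An explicit formula covers the correlated case, and a factor model shows that it cannot be improved. In particular, $K$-fold cross-validation can fail with a single true variable, and $n_c/n\to0$ is not sufficient when $d$ diverges.

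## 1 Introduction

The LASSO (Tibshirani, 1996) is a standard tool for finding a few important variables among a large number $p$ of candidates. Under the irrepresentable condition and with sufficiently strong signals, its solution path contains the true model (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006; Wainwright, 2009). A point on the path must still be chosen, and this is usually done by cross-validation.

For least squares in fixed dimension, Shao (1993) showed that cross-validation selects the true model if the construction set is a vanishing fraction of the sample. Feng and Yu (2013) carried this prescription over to the LASSO. Their procedure CV($n_v$) chooses $\lambda$ using construction sets of size $n_c=n-n_v$, and then reads the model off the full-sample path at the same $\lambda$. Their Theorem 1 asserts consistency for every limiting value of $n_c/n$. It assumes that all splits produce the same sequence of models and that the correlations between variables decay. They point out that the first assumption is rarely met, and they conjecture that consistency without it requires strong conditions on the design.

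Several negative results are known. Leng et al. (2006), Meinshausen and Bühlmann (2006) and Lyu et al. (2024) showed that the penalty which predicts best on the full sample is inconsistent for selection. Choudhury and Das (2025) proved the inconsistency of $K$-fold cross-validation in fixed dimension. Chetverikov et al. (2021) obtained error and sparsity bounds for the cross-validated LASSO when the covariance matrix has eigenvalues bounded above and below.

The closest work on the location of the cross-validated penalty concerns independent Gaussian predictors with $p$ proportional to $n$. There, Weinstein et al. (2023) showed that the limiting penalty minimizes the risk at the construction sample size. Zhu and Jiang (2027) found a sharp boundary for when it exceeds the best full-sample penalty. None of these results says which construction fractions give the true model under general correlation.

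This paper makes two contributions, both for Gaussian linear models under the design, signal, grid and growth conditions of Section 2.3.

(1) We identify the critical value of $n_c/n$ for each design. No agreement between splits is assumed, and there is no eigenvalue or correlation-decay condition on the noise variables.

(2) We find the worst case over designs. Suppose there are $d$ independent true variables, independent of the noise variables. Then CV($n_v$) is consistent for all these designs when $(d+1)^2n_c/n$ stays below a constant less than one. When it stays above a constant greater than one, CV($n_v$) fails for a factor design, however many splits are used. Correlated true variables lead to the explicit constant (4). For diverging $d$, we also show that no admissible choice of $n_c$ works for all designs with signals of order $d\sqrt{\log p/n}$.

Section 2 describes the model and the conditions. Section 3 gives the critical fraction and a lower bound for it. Section 4 constructs the design showing that the bound is sharp. Section 5 discusses limitations, and the longer proofs are in the Appendix.

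## 2 Model Setup and Conditions

### 2.1 The LASSO and CV($n_v$)

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with
$$y_i=x_i'\beta+\sigma\varepsilon_i,\qquad x_i\sim N(0,\Sigma),\qquad \varepsilon_i\sim N(0,1),$$
where $\varepsilon_i$ is independent of $x_i$ and $\sigma>0$. The matrix $\Sigma$ is positive definite with unit diagonal. The true model is $\mathcal O=\{j:\beta_j\ne0\}$, its size is $1\le d<p$, and its complement $\mathcal N$ indexes the noise variables. Put $b=\operatorname{sgn}(\beta_{\mathcal O})$ and $\beta_*=\min_{j\in\mathcal O}|\beta_j|$. All parameters may depend on $n$.

On a sample $(X,y)$ of size $m$, the LASSO estimator is
$$\hat\beta(\lambda)=\arg\min_v\Big\{\frac1{2m}\|y-Xv\|^2+\lambda\|v\|_1\Big\}.\tag{1}$$
Almost surely, it is unique for every $\lambda>0$ and its active columns are linearly independent (Tibshirani, 2013).

**Algorithm 1.** (CV($n_v$))

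S1. Fix a finite grid $\Lambda\subset(0,\infty)$. Independently of the data, choose $r\ge1$ validation sets, each of size $n_v$.

S2. For each split and each $\lambda\in\Lambda$, compute (1) on the other $n_c=n-n_v$ observations, and evaluate its mean squared error on the validation set.

S3. Let $\hat\lambda$ minimize the average error. The selected model $\hat\alpha$ is the support of the full-sample estimator (1) at $\hat\lambda$.

This is the selection part of Algorithm 2 of Feng and Yu (2013), with a deterministic grid and a free construction fraction $\mu_n=n_c/n$. Ordinary $K$-fold cross-validation with equal folds has $\mu_n=1-1/K$. In Feng and Yu (2019), the name CV($n_v$) denotes a different procedure, called CCV in the earlier version.

### 2.2 Two Penalty Levels

For $j\in\mathcal N$, define
$$\pi_j=\Sigma_{\mathcal{OO}}^{-1}\Sigma_{\mathcal Oj},\qquad a_j=b'\pi_j,\qquad\text{and put}\quad\kappa=b'\Sigma_{\mathcal{OO}}^{-1}b.$$
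We assume throughout that $|a_j|<1$. Let $A=\Sigma^{1/2}$, with columns $A_j$. Let $P$ be the orthogonal projection onto the span of $\{A_j:j\in\mathcal O\}$, and let $Q=I-P$. Put
$$c=A_{\mathcal O}\Sigma_{\mathcal{OO}}^{-1}b,\qquad z_j=QA_j=A_j-A_{\mathcal O}\pi_j.$$
Then $\|c\|^2=\kappa$. Also, $c'A_j$ equals $b_j$ on $\mathcal O$ and $a_j$ on $\mathcal N$, so $\kappa\ge1$.

We call the vectors $z_j/(1-a_j)$ and $-z_j/(1+a_j)$, $j\in\mathcal N$, the *atoms*. Let $\varrho$ be their largest norm, and let
$$W(g)=\max\{\zeta'g:\zeta\text{ is an atom}\}\ge0.$$
In these coordinates, the subdifferential of the $\ell_1$ norm at $\beta$ is
$$\mathcal B=\{\rho:A_{\mathcal O}'\rho=b,\ \|A_{\mathcal N}'\rho\|_\infty\le1\}=c+\mathcal B_0,\qquad \mathcal B_0=\{\rho:P\rho=0,\ W(\rho)\le1\}.$$
Let $T(g)$ be the minimizer of $\operatorname{dist}^2(g,t\mathcal B)$ over $t\ge0$, and let $D(g)$ be the minimum. For $g\sim N(0,I_p)$, define
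$$\tau=E\,T(g),\qquad w=E\,W(g),\qquad \mu(\Sigma)=(\tau/w)^2.\tag{2}$$
These quantities depend only on $\Sigma$ and the signs of $\beta$.

At sample size $m$, the penalty that predicts best turns out to be about $\sigma\tau/\sqrt m$. The smallest penalty that excludes all noise variables is about $\sigma w/\sqrt m$. One may regard $w^2/2$ as the logarithm of the effective number of noise variables.

### 2.3 Conditions

Let $L=\log(pn_c)$. The constants $C_0\ge1$ and $0\le\theta<1$ do not depend on $n$. We write $\lesssim$ for an inequality up to a constant factor and $\asymp$ for equality of orders.

**Condition 1. (True Design Condition)** The eigenvalues of $\Sigma_{\mathcal{OO}}$ lie in $[1/C_0,C_0]$.

This concerns only the true variables, and it gives $\kappa\asymp d$.

**Condition 2. (Irrepresentable Condition)** $\max_{j\in\mathcal N}|a_j|\le\theta$.

This is the usual condition for the true model to lie on the path. It does not involve $\Sigma_{\mathcal{NN}}$. It gives $\varrho\le1/(1-\theta)$, and hence $w\lesssim\sqrt L$.

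**Condition 3. (Sample Size Condition)** $n_c\le C_0n_v$, $\ d^5L^3=o(n_c)$, and $\|\beta\|_1\le\sigma n_c^{C_0}$.

Both $d$ and $\log p$ may grow as powers of $n$. Nothing is required of $r$.

**Condition 4. (Grid Condition)** The grid $\Lambda$ is deterministic. It contains an increasing sequence that starts at or below $\sigma/\sqrt{n_c}$, ends at or above $\sigma$, and whose largest ratio of consecutive terms tends to one.

The grid may also contain arbitrarily small or large penalties.

**Condition 5. (Dimension Condition)** $\log|\Lambda|=o(\tau^2)$.

This forces $\tau\to\infty$. For fixed $\sigma$, the geometric grid from $1/n_c$ to $n_c$ with ratio $1+1/\log n_c$ satisfies Condition 4. For this grid, Condition 5 reads $\tau^2\gg\log\log n_c$.

**Condition 6. (Beta-Min Condition)** $d^5L^3=o(n_c\beta_*^2/\sigma^2)$.

This follows from Condition 3 if $\beta_*/\sigma$ is bounded away from zero.

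## 3 Asymptotic Behavior of CV($n_v$) under General Correlation

### 3.1 The Critical Construction Fraction

The distance from a Gaussian vector to a scaled subdifferential is a familiar object in convex recovery (Amelunxen et al., 2014; Oymak and Hassibi, 2016). The next lemma collects the properties we need. The Lipschitz property in (ii) goes back to Foygel and Mackey (2014).

**Lemma 1.** *Assume Condition 2, and let $\gamma(h)=\sup_{\rho\in\mathcal B_0}\rho'h$.*

*(i) If $h=Av$, then $\gamma(h)=\sum_{j\in\mathcal N}(|v_j|-a_jv_j)\ge(1-\theta)\|v_{\mathcal N}\|_1$. Moreover, $Qh$ is a nonnegative combination of atoms with total weight $\gamma(h)$.*

*(ii) The function $T$ is well defined, positively homogeneous and $\kappa^{-1/2}$-Lipschitz. For all $t\ge0$,*
$$\operatorname{dist}^2(g,t\mathcal B)\ge D(g)+\kappa\{t-T(g)\}^2.$$

*(iii) Write $T=T(g)$, and let $u$ be $Qg$ minus its projection onto $T\mathcal B_0$. Then*
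$$D(g)=\|Pg-Tc\|^2+\|u\|^2,\qquad g'u=\|u\|^2+T\gamma(u),\qquad\gamma(u)\le\kappa T-c'g.\tag{3}$$
*The last relation is an equality if $T>0$.*

*(iv) $\tau\le w+1$.*

**Theorem 1.** *Assume Conditions 1–6. With probability tending to one, $\mathcal O$ is the support of the full-sample LASSO at some $\lambda\in\Lambda$. For any number of splits,*
$$\hat\lambda=\{1+o_p(1)\}\,\sigma\tau/\sqrt{n_c},$$
*and the following hold.*

*(i) If $\limsup\mu_n/\mu(\Sigma)<1$, then $\Pr\{\hat\alpha=\mathcal O\}\to1$.*

*(ii) If $\liminf\mu_n/\mu(\Sigma)>1$, then $\hat\alpha$ contains a noise variable with probability tending to one.*

Since the true model is on the path, the failure in (ii) is due to the tuning alone.

We outline the proof here and give it in full in Section 6.2. The threshold comes from comparing $\sigma\tau/\sqrt{n_c}$ with $\sigma w/\sqrt n$. The difficulty is to rule out small penalties. For these the fit may nearly interpolate the construction data, and no restricted eigenvalue condition is available. We show that, at every point of the grid, a fit with small prediction risk must be sparse. Its optimality conditions can then be tested against a vector built from $u$ in (3). This yields a quadratic lower bound on the risk, as in Lemma 1(ii).

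### 3.2 A Bound for All Designs

Define
$$\chi=\frac{1+\kappa-2\theta}{(1-\theta)^2},\qquad\mu_0=\chi^{-2}=\frac{(1-\theta)^4}{(1+\kappa-2\theta)^2}.\tag{4}$$
We have $\chi\ge2$, and $\chi\asymp d$ under Condition 1. If $\Sigma_{\mathcal{OO}}=I$ and $\Sigma_{\mathcal{ON}}=0$, we may take $\theta=0$, and then $\mu_0=(d+1)^{-2}$.

**Proposition 1.** *For every $\Sigma$ satisfying Condition 2,*
$$\tau\ge\frac{w}{1+\kappa\varrho^2}\ge\frac w\chi.$$
*In particular, $\mu(\Sigma)\ge\mu_0$.*

*Proof.* Take $u$ as in Lemma 1(iii). Since $Qg-u\in T\mathcal B_0$, every atom satisfies $\zeta'g-T\le\zeta'u$. By Lemma 1(i), $\|u\|\le\varrho\gamma(u)$. Therefore
$$W(g)-T\le\varrho\|u\|\le\varrho^2\gamma(u)\le\varrho^2(\kappa T-c'g).$$
Taking expectations gives the first inequality.

Next, $a_j=c'PA_j$ implies $\|z_j\|^2=1-\|PA_j\|^2\le1-a_j^2/\kappa$. The function $a\mapsto(\kappa-a^2)/(1-a)^2$ increases on $[0,1)$ because $\kappa\ge1$. Hence
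$$1+\kappa\varrho^2\le1+\frac{\kappa-\theta^2}{(1-\theta)^2}=\chi.\qquad\square$$

**Theorem 2.** *Assume Conditions 1–4 and 6, and suppose that $d^2\log|\Lambda|=o(w^2)$. If $\limsup\mu_n/\mu_0<1$, then $\Pr\{\hat\alpha=\mathcal O\}\to1$.*

*Proof.* Proposition 1 gives $\tau\gtrsim w/d$, so Condition 5 holds. It also gives $\mu(\Sigma)\ge\mu_0$, so Theorem 1(i) applies. $\square$

This bears on the conjecture of Feng and Yu (2013). In the present setting, take $d$ bounded and $n_c/n\to0$. Then the only requirement on the covariance matrix of the noise variables is $w^2\gg\log|\Lambda|$. They may be arbitrarily close to collinear.

## 4 The Least Favorable Design

### 4.1 A Factor Model

We now show that the constant $\mu_0$ cannot be increased.

**Example 1.** Let $p$, $\Sigma_{\mathcal{OO}}$, $b$, $\theta$ and $0<\eta<1$ be given. Put
$$q=\big\lfloor\log(p-d)/\log(3/\eta)\big\rfloor,$$
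and suppose $q\ge1$. The unit sphere in $\mathbb R^q$ has an $\eta$-net with at most $(3/\eta)^q\le p-d$ points. List such a net as $\{\ell_j:j\in\mathcal N\}$, with repetitions if necessary. Take independent vectors $x_{\mathcal O}\sim N(0,\Sigma_{\mathcal{OO}})$, $f\sim N(0,I_q)$ and $e\sim N(0,I_{p-d})$. For $j\in\mathcal N$, define the $j$th coordinate of the predictor $x$ by
$$x_j=\frac\theta\kappa\,b'\Sigma_{\mathcal{OO}}^{-1}x_{\mathcal O}+\sqrt{1-\frac{\theta^2}{\kappa}}\,\Big(\sqrt{1-\eta^2}\;\ell_j'f+\eta e_j\Big).\tag{5}$$
The resulting $\Sigma$ is positive definite with unit diagonal. It has $a_j=\theta$ for all $j\in\mathcal N$, and $1+\kappa\varrho^2=\chi$.

The idea is easiest to see when $\theta=0$, $\Sigma_{\mathcal{OO}}=I$ and $\eta$ is small. The loadings then fill the sphere, so the $\ell_1$ penalty on the noise variables acts like a Euclidean norm on the $q$ factors. At $\lambda=\sigma t/\sqrt{n_c}$, the scaled risk is roughly $dt^2+(\sqrt q-t)_+^2$. Its minimizer is $\sqrt q/(d+1)$, whereas $w\approx\sqrt q$. The next proposition makes this precise.

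**Proposition 2.** *In Example 1, assume Condition 1 and put $\omega=\eta\sqrt{\log(3/\eta)}$. If $\omega\chi\le1/28$ and $q/d^2\to\infty$, then $w\gtrsim\sqrt q$ and*
$$\mu_0\le\mu(\Sigma)\le\mu_0\big\{1+11\sqrt{\omega\chi}+o(1)\big\}^2.$$

**Theorem 3.** *Let $p$, $\Sigma_{\mathcal{OO}}$, $\beta$, $\sigma$, $n_c$ and $\Lambda$ satisfy Conditions 1, 3, 4 and 6. Fix $0\le\theta<1$, and assume*
$$d^2\log(2d)\log|\Lambda|=o(\log p).\tag{6}$$
*Suppose $\liminf\mu_n/\mu_0>1$. Then there is a constant $\eta_0>0$ such that Example 1 with $\eta=\eta_0/d^2$ satisfies every assumption of Theorem 2 except the bound on $\mu_n$. For this design and any number of splits, $\hat\alpha$ contains a noise variable with probability tending to one.*

*Proof.* Since $\chi\asymp d$, we have $\omega\chi\lesssim\eta_0\sqrt{\log(3/\eta_0)}$, uniformly in $d$. Choose $\eta_0$ so small that $\omega\chi\le1/28$ and
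$$\limsup\,(1+11\sqrt{\omega\chi})^2<\liminf\mu_n/\mu_0.$$
By (6), $q\asymp\log p/\log(2d)\gg d^2\log|\Lambda|$. Proposition 2 now gives $w^2\gg d^2\log|\Lambda|$ and $\liminf\mu_n/\mu(\Sigma)>1$. Condition 5 follows from Proposition 1, and Theorem 1(ii) applies. $\square$

Theorems 2 and 3 together identify $\mu_0$ as the worst-case threshold. We note two consequences.

First, $\mu_0\le1/4$, while $K$-fold cross-validation has $\mu_n\ge1/2$. For every fixed $K$, it therefore fails on Example 1 even when $d=1$. When $d$ is fixed and $\theta=0$, the smallest eigenvalue of $\Sigma$ is at least the constant $\min(1/C_0,\eta^2)$. So a lower bound on the eigenvalues does not prevent the failure. The strong correlations in the example place it outside Theorem 1 of Feng and Yu (2013). It shows that their assumptions on correlation and on model sequences cannot both be dropped.

Second, $n_c/n\to0$ is not sufficient when $d$ diverges. For instance, with $d\asymp n^{0.04}$, $\log p\asymp n^{0.1}$ and $|\beta_j|=\sigma$ on $\mathcal O$, the worst-case threshold for $n_c$ is of order $n^{0.92}$.

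### 4.2 The Cost in Signal Strength

A small $n_c$ protects against Example 1, but it inflates the penalty on easier designs. The next theorem shows that this conflict cannot be avoided by the choice of $n_c$.

**Theorem 4.** *Let $d\to\infty$. Let $n_c$ and $\Lambda$ be any deterministic sequences satisfying $n_c\le C_0n_v$, $d^5L^3=o(n_c)$, Condition 4 and (6). Then there are $\Sigma$ and $\beta$ with*
$$\Sigma_{\mathcal{OO}}=I,\qquad\Sigma_{\mathcal{ON}}=0,\qquad\beta_*\ge\frac{\sigma d}{6}\sqrt{\frac{\log p}{n}},$$
*such that $\Pr\{\hat\alpha=\mathcal O\}\to0$ for any number of splits.*

Thus, in this range of $n_c$, CV($n_v$) is not consistent over all such designs under the beta-min condition $\beta_*\gg\sigma\sqrt{\log p/n}$ used by Feng and Yu (2013). It loses a factor of order at least $d$.

## 5 Discussion

The construction fraction controls how much CV($n_v$) inflates the prediction-optimal penalty, namely by the factor $\sqrt{n/n_c}$. Under our conditions, selection requires the factor $w/\tau$. This ratio is at most $\chi$, and factor models bring it arbitrarily close to $\chi$.

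The results have several limits. They concern the LASSO with normalization (1), Gaussian data and a deterministic grid. They do not cover bounded $w$ or the boundary case $\mu_n/\mu(\Sigma)\to1$. The powers in Conditions 3 and 6 have not been optimized, and we do not prove an upper bound matching Theorem 4. Folded-concave penalties and generalized linear models would need separate arguments. Finally, the lower bounds do not apply to the CCV procedure of Feng and Yu (2013), which does not transfer a penalty between sample sizes.

## 6 Appendix

We use two standard Gaussian bounds; see Davidson and Szarek (2001).

- A 1-Lipschitz function of a standard normal vector exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/2}$.
- With probability at least $1-2e^{-x^2/2}$, an $m\times k$ standard normal matrix maps every unit vector to a vector whose norm is within $\sqrt k+x$ of $\sqrt m$.

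The constant $C$ may change from line to line. Asymptotic inequalities are asserted for all large $n$.

### 6.1 Proof of Lemma 1

(i) For $h=Av$, we have $\sup_{\rho\in\mathcal B}\rho'h=b'v_{\mathcal O}+\|v_{\mathcal N}\|_1$. Subtracting $c'h=b'v_{\mathcal O}+\sum_{j\in\mathcal N}a_jv_j$ gives the formula for $\gamma$. Also $Qh=\sum_{j\in\mathcal N}v_jz_j$, and each $v_jz_j$ is an atom multiplied by $|v_j|-a_jv_j$.

(ii) The set $\mathcal B$ is a polytope, so $\bigcup_{t\ge0}t\mathcal B$ is a closed convex cone. Let $\Pi$ be the projection onto this cone. Every $\rho\in t\mathcal B$ has $P\rho=tc$. Hence $T(g)=c'\Pi(g)/\kappa$, which gives the first three properties. For $\rho\in t\mathcal B$,
$$\|g-\rho\|^2\ge\|g-\Pi(g)\|^2+\|\rho-\Pi(g)\|^2\ge D(g)+\kappa(t-T)^2.$$

(iii) Since $\mathcal B=c+\mathcal B_0$ is an orthogonal decomposition, $g-\Pi(g)=Pg-Tc+u$. This gives the first identity. The projection $Qg-u$ maximizes $\rho'u$ over $T\mathcal B_0$, which gives the second. The residual $g-\Pi(g)$ lies in the polar cone, so
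$$c'g-\kappa T+\gamma(u)=\sup_{\rho\in\mathcal B}\rho'\{g-\Pi(g)\}\le0.$$
If $T>0$, the value zero is attained at $\rho=\Pi(g)/T$.

(iv) If $T>W(g)$, then $u=0$ and (iii) gives $T=c'g/\kappa$. So $T\le W(g)+|c'g|/\kappa$ always, and we take expectations. $\square$

### 6.2 Proof of Theorem 1

Put $M=\max_{j\in\mathcal N}(1+\|\pi_j\|_1)/(1-|a_j|)$. Since $\pi_j'\Sigma_{\mathcal{OO}}\pi_j\le1$, we have $\|\pi_j\|\le\sqrt{C_0}$ and $M\lesssim\sqrt d$. Steps 1–4 prove the following proposition, whose first part is also needed for Theorem 4. Step 5 treats the full sample.

**Proposition 3.** *Under Conditions 1–5, $\Pr\{\hat\lambda>\sigma\tau/(3M\sqrt{n_c})\}\to1$. If Condition 6 also holds, then $\hat\lambda=\{1+o_p(1)\}\sigma\tau/\sqrt{n_c}$.*

Fix $0<\delta<1$, and put
$$\delta_1=\delta^2/200,\qquad m=n_c,\qquad U=\kappa\tau^2\asymp d\tau^2.$$
Constants may depend on $\delta$. By Condition 5 and Lemma 1(iv), $\tau\to\infty$, $\tau\lesssim\sqrt L$ and $\log|\Lambda|=o(L)$.

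Index the grid by $t=\sqrt m\lambda/\sigma$. Call a grid point *bad* if $t\le\tau/(3M)$. When Condition 6 is assumed, also call it bad if $|t-\tau|\ge\delta\tau$. By Condition 4 there is a grid point
$$t^\circ\in[(1+3\delta_1)\tau,\ (1+4\delta_1)\tau].$$
It suffices to show that, with probability tending to one, $t^\circ$ has smaller average validation error than every bad point.

**Step 1. One construction sample.** Write its design matrix as $\sqrt m\,GA$, where $G$ has independent $N(0,1/m)$ entries, and let $\varepsilon$ be its noise vector. Then
$$\xi:=G'\varepsilon=\nu g,\qquad\nu=\|\varepsilon\|/\sqrt m,\qquad g\sim N(0,I_p).$$
Let $h_t=\sqrt m\,A\{\hat\beta(\lambda)-\beta\}/\sigma$, so that $\sigma^2\|h_t\|^2/m$ is the excess prediction risk. The KKT conditions are
$$\xi-G'Gh_t=t\rho_t,\qquad A\rho_t\in\partial\|\hat\beta(\lambda)\|_1.\tag{7}$$
Put $F(h)=\sup_{\rho\in\mathcal B}\rho'h=c'h+\gamma(h)$. Monotonicity of the subdifferential gives $\rho_t'h_t\ge F(h_t)$. Therefore
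$$\|Gh_t\|^2+tF(h_t)\le\xi'h_t.\tag{8}$$

Chetverikov et al. (2021) used Stein's formula to bound the size of a LASSO model by its error; see also Bellec and Zhang (2021). We use an exponential form of that idea.

**Lemma 2.** *For every fixed $\lambda>0$,*
$$E\exp\big\{\|\hat\beta(\lambda)\|_0\log2-\xi'h_t-\|Gh_t\|^2/2\big\}\le1.$$

*Proof.* Condition on $G$. The LASSO fit is $y$ minus its projection onto a convex set. Almost everywhere, its Jacobian is the orthogonal projection onto the span of the active columns (Tibshirani and Taylor, 2012). Hence $\varepsilon\mapsto\varepsilon+Gh_t$ is Lipschitz and strongly monotone, and so it is injective. Its Jacobian determinant is $2^{\|\hat\beta(\lambda)\|_0}$ almost everywhere. With $\varphi$ the standard normal density on $\mathbb R^m$, the change of variables formula gives
$$\int2^{\|\hat\beta(\lambda)\|_0}\varphi(\varepsilon+Gh_t)\,d\varepsilon\le1.$$
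Since $\varepsilon'Gh_t=\xi'h_t$, this is the claim. $\square$

We next define two events. The first is
$$\mathcal F=\big\{|T(g)-\tau|\le\delta_1\tau/2,\quad\|Pg\|\le\delta_1\sqrt U/2\big\}.$$
By Lemma 1(ii) and $E\|Pg\|\le\sqrt d=o(\sqrt U)$, we have $\Pr(\mathcal F^c)\le3e^{-U/C}$.

Let $Z=\operatorname{dist}(Qg,(1+\delta_1)\tau\mathcal B_0)$. The sets $t\mathcal B_0$ increase with $t$. So on $\mathcal F$, Lemma 1 gives $Z\le\varrho\{\kappa T(g)-c'g\}\lesssim d\tau$. Thus $Z$ is a 1-Lipschitz function with median $O(d\tau)$, and $EZ^4\lesssim(d\tau)^4$.

For $J\subset\mathcal N$, let $H_J$ be the span of $\{A_j:j\in\mathcal O\cup J\}$, and put $\iota_k=\sqrt{(d+k)L/m}$. The second event $\mathcal E$ requires the following, for all $J$, all $h,\tilde h\in H_J$ and all grid points:
$$|\tilde h'(G'G-I)h|\le C(\iota_{|J|}+\iota_{|J|}^2)\|h\|\|\tilde h\|,\qquad|\xi'h|\le C\sqrt{(d+|J|)L}\,\|h\|,\tag{9}$$
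$$\|\hat\beta(\lambda)\|_0\log2\le\xi'h_t+\|Gh_t\|^2/2+CL,\tag{10}$$
$$|\nu-1|\le C\sqrt{L/m},\qquad Z\le Cd\sqrt L.\tag{11}$$
There are at most $e^{kL}$ sets $J$ of size $k$ and at most $e^L$ grid points. The Gaussian bounds, Lemma 2 with Markov's inequality, and a union bound therefore give $\Pr(\mathcal E^c)\le m^{-4C_0-6}$ when $C$ is large enough.

Put $\iota=\sqrt{d^2L^3/m}$. By Condition 3, $\iota d\to0$.

**Lemma 3.** *On $\mathcal E$, every grid point with $\|h_t\|\lesssim d\sqrt L$ satisfies*
$$|\xi'h_t|\lesssim dL^{3/2}\|h_t\|,\qquad\big|\|Gh_t\|^2-\|h_t\|^2\big|\lesssim\iota\|h_t\|^2,$$
*and, for all $h\in\mathbb R^p$,*
$$|h'(G'G-I)h_t|\lesssim\iota\|h_t\|\{\|Ph\|+\gamma(h)\}.$$

*Proof.* Let $k=\|\hat\beta(\lambda)\|_0$, so that $h_t\in H_J$ for some $|J|\le k$. By (9) and (10),
$$d+k\lesssim dL\sqrt{d+k}+d^2L+(d+k)d^2L^2/m.$$
The last term is $o(d+k)$, so $d+k\lesssim d^2L^2$. The first two bounds now follow from (9). For the third, write $h$ as $Ph$ plus a combination of atoms, using Lemma 1(i). Each atom has bounded norm and lies with $h_t$ in some $H_J$ with $|J|\le k+1$. Apply (9) to each term. $\square$

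On $\mathcal G=\mathcal E\cap\mathcal F$, apply Lemma 1(iii) to the vector $\xi$. Denote the resulting quantities by $T$, $D$ and $u$, and put $\gamma_0=\gamma(u)$. Since $T=\nu T(g)$, on $\mathcal G$ we have
$$\begin{gathered}|T-\tau|\le\delta_1\tau,\qquad\|P\xi-Tc\|\le(1+2\delta_1)\sqrt U,\\ \gamma_0=\kappa T-c'\xi,\qquad|\gamma_0-\kappa\tau|\le2\delta_1\kappa\tau,\qquad D\lesssim d^2\tau^2\asymp dU.\end{gathered}\tag{12}$$
The last bound uses $\|u\|\le\varrho\gamma_0$.

**Step 2. The risk at $t^\circ$.** Write $h^\circ=h_{t^\circ}$ and $t_1=(1+2\delta_1)\tau$. On $\mathcal E$, we have $\nu(1+\delta_1)\tau\le t_1$. Thus, for $t\in\{t_1,t^\circ\}$,
$$\operatorname{dist}(\xi,t\mathcal B)\le\|P\xi\|+t\sqrt\kappa+\nu Z\lesssim d\sqrt L.\tag{13}$$
Every $h$ satisfies $\xi'h\le tF(h)+\operatorname{dist}(\xi,t\mathcal B)\|h\|$. Combining this with (8) gives
$$\|Gh^\circ\|^2+(t^\circ-t)F(h^\circ)\le\operatorname{dist}(\xi,t\mathcal B)\|h^\circ\|.\tag{14}$$
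Taking $t=t_1$ shows that $F(h^\circ)\lesssim d\sqrt L\|h^\circ\|$, and hence $\gamma(h^\circ)\lesssim d\sqrt L\|h^\circ\|$. Expand both copies of $h^\circ$ in $h^{\circ\prime}(G'G-I)h^\circ$ by Lemma 1(i), and use (9) with $|J|\le2$. This gives
$$\big|\|Gh^\circ\|^2-\|h^\circ\|^2\big|\lesssim\iota_2\,d^2L\,\|h^\circ\|^2\lesssim\sqrt{d^5L^3/m}\,\|h^\circ\|^2=o(1)\|h^\circ\|^2.$$
Taking $t=t^\circ$ in (14) now shows that $\|h^\circ\|\lesssim d\sqrt L$. Lemma 3 therefore applies, and (14) yields
$$\|h^\circ\|^2\le(1+C\iota)\operatorname{dist}^2(\xi,t^\circ\mathcal B)\qquad\text{on }\mathcal E.\tag{15}$$

On $\mathcal G$, we have $0\le t^\circ-T\le5\delta_1\tau$. By (12),
$$\operatorname{dist}^2(\xi,t^\circ\mathcal B)\le\|P\xi-t^\circ c\|^2+\|u\|^2\le D+\{10\delta_1(1+2\delta_1)+25\delta_1^2\}U.$$
Since $\iota D=o(U)$, it follows that
$$\|h^\circ\|^2\le D+12\delta_1U\qquad\text{on }\mathcal G.\tag{16}$$

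To allow any number of splits, we also need
$$E\big(\|h^\circ\|^2\,1_{\mathcal G^c}\big)=o(U).\tag{17}$$
On $\mathcal E$, (13) and (15) give $\|h^\circ\|^2\lesssim\|Pg\|^2+U+Z^2$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E\setminus\mathcal F$ is $O(dUe^{-U/C})=o(U)$.

For $\mathcal E^c$, compare the objective (1) at $\hat\beta$ and at $\beta$. This gives
$$\|h^\circ\|\le\sqrt m\,\|\hat\beta-\beta\|_1/\sigma\le2\sqrt m\,\|\beta\|_1/\sigma+\|\varepsilon\|^2/(2t^\circ).$$
Hence $E\|h^\circ\|^4\lesssim m^{4C_0+2}$, and the contribution of $\mathcal E^c$ tends to zero. This proves (17).

**Step 3. The risk at bad points.** We claim that
$$\|h_t\|^2\ge D+\delta^2U/10\qquad\text{on }\mathcal G,\text{ for every bad }t.\tag{18}$$
We may assume $\|h_t\|^2\le D+U$. Then $\|h_t\|\lesssim d\tau$, and Lemma 3 applies. For any vector $h$ we have $\|h_t\|^2\ge2h'h_t-\|h\|^2$. Together with (7), this gives
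$$\|h_t\|^2\ge2\xi'h-2t\rho_t'h-\|h\|^2-C\iota d\tau\{\|Ph\|+\gamma(h)\}.\tag{19}$$

*Case 1: $t\le\tau/(3M)$.* Since $\|A\rho_t\|_\infty\le1$, we have $|\rho_t'z_j|\le1+\|\pi_j\|_1$. So $\rho_t'\zeta\le M$ for every atom, and $\rho_t'u\le M\gamma_0$. Take $h=u$ in (19). By (3) and (12),
$$\begin{aligned}\|h_t\|^2&\ge\|u\|^2+2(T-\tau/3)\gamma_0-o(U)\\&\ge D+\big\{2(2/3-\delta_1)(1-2\delta_1)-(1+2\delta_1)^2\big\}U-o(U).\end{aligned}$$
The expression in braces exceeds $1/4$, so (18) holds.

*Case 2: $t>\tau/(3M)$, $|t-\tau|\ge\delta\tau$, and Condition 6 holds.* By (8), Lemma 3 and $M\lesssim\sqrt d$,
$$\gamma(h_t)\le\xi'h_t/t+\sqrt\kappa\,\|h_t\|\lesssim d^{5/2}L^{3/2}.$$
Let $v=A^{-1}h_t=\sqrt m(\hat\beta-\beta)/\sigma$. Since $Ph_t=A_{\mathcal O}(v_{\mathcal O}+\sum_{j\in\mathcal N}v_j\pi_j)$, Lemma 1(i) gives
$$\|v_{\mathcal O}\|\le\sqrt{C_0}\,(\|h_t\|+\|v_{\mathcal N}\|_1)\lesssim d^{5/2}L^{3/2}=o(\sqrt m\beta_*/\sigma).$$
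Thus $\hat\beta_{\mathcal O}$ has signs $b$, and $\rho_t\in\mathcal B$.

Take $h=P\xi-tc+u$ in (19). Then $\rho_t'h\le c'(P\xi-tc)+\gamma_0$. By (3), the sum of the first three terms on the right of (19) is at least
$$\|P\xi-tc\|^2+\|u\|^2+2(T-t)\gamma_0=D+\kappa(t-T)^2,$$
where the equality uses $\gamma_0=\kappa T-c'\xi$. The error term in (19) is at most
$$C\iota d\tau\big(d\tau+\sqrt\kappa\,|t-T|\big)\le\kappa(t-T)^2/2+o(U).$$
Finally, $|t-T|\ge\delta\tau/2$. Hence $\|h_t\|^2\ge D+\delta^2U/8-o(U)$, which proves (18). All the remainders in this step are uniform in $t$.

**Step 4. Validation and averaging.** From the validation error of the split, subtract $\sigma^2n_v^{-1}\sum_i\varepsilon_i^2$, which does not depend on $t$. Multiply the result by $m/\sigma^2$ to obtain
$$Y(t)=V_t\|h_t\|^2-2S_t\|h_t\|,\qquad V_t=\frac1{n_v}\sum_ig_{it}^2,\qquad S_t=\frac{\sqrt m}{n_v}\sum_i\varepsilon_ig_{it}.$$
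Here the sums run over the validation set, and $g_{it}=x_i'A^{-1}h_t/\|h_t\|$. If $h_t=0$, we use any fixed unit vector as its direction. Given the construction sample, and for each $t$, the $g_{it}$ and $\varepsilon_i$ are independent standard normal variables.

Let $\Xi=\max_t(\sqrt{n_v}|V_t-1|+|S_t|)$. Recall that $m\le C_0n_v$ and $\log|\Lambda|=o(n_v)$. Conditionally on the construction sample, Bernstein's inequality and a union bound give
$$E\,\Xi^2\lesssim\log|\Lambda|,\qquad\Pr\{\min_tV_t<1/2\}\le|\Lambda|e^{-n_v/C}.\tag{20}$$

Put $R^2=(D+\delta^2U/10)1_{\mathcal G}$. Then $R\lesssim d\tau$, and by (18), $\|h_t\|\ge R$ at every bad point. If $V_t\ge1/2$, completing the square in $\|h_t\|-R$ gives
$$Y(t)\ge V_tR^2-2|S_t|R-2S_t^2.$$
In all cases $Y(t)\ge-mn_v^{-1}\sum_i\varepsilon_i^2$. So the exceptional event in (20) contributes only $o(1)$ in expectation. Consequently $\min_{t\text{ bad}}Y(t)\ge R^2-\Delta_1$, where $\Delta_1\ge0$ and
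$$E\Delta_1\lesssim d^2\tau^2\sqrt{\log|\Lambda|/n_v}+d\tau\sqrt{\log|\Lambda|}+\log|\Lambda|=o(U).$$
The last equality uses Conditions 3 and 5.

In the other direction, $Y(t^\circ)\le\|h^\circ\|^2(1+\Xi/\sqrt{n_v})+2\Xi\|h^\circ\|$. Since $\delta^2/10-12\delta_1=\delta^2/25$, (16) gives $Y(t^\circ)\le R^2-\delta^2U/25+\Delta_2$, with
$$\Delta_2=(U+\|h^\circ\|^2)1_{\mathcal G^c}+\|h^\circ\|^2\,\Xi/\sqrt{n_v}+2\Xi\|h^\circ\|.$$
By (16) and (17), $E\|h^\circ\|^2\lesssim d^2\tau^2$. Then (17) and (20) give $E\Delta_2=o(U)$.

We have shown that each split satisfies
$$\min_{t\text{ bad}}Y(t)-Y(t^\circ)\ge\delta^2U/25-\Delta_1-\Delta_2.$$
The bound on $E(\Delta_1+\Delta_2)$ is the same for all splits. By Markov's inequality, the average of $\Delta_1+\Delta_2$ over the splits is $o_p(U)$, whatever their number and overlap. This proves Proposition 3.

**Step 5. The full sample.** We use the primal-dual argument of Wainwright (2009). Define $G$, $\xi$ and $t$ as before, with $n$ in place of $m$. Consider the range
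$$\sigma/\sqrt n\le\lambda\le3\sigma w/\sqrt{n_c},\tag{21}$$
in which $t\ge1$. All estimates below are uniform over this range.

Let $h$ be the scaled error of the LASSO restricted to $\mathcal O$. Its KKT conditions are $A_{\mathcal O}'(\xi-G'Gh)=tz$ for a subgradient $z$ with $\|z\|_\infty\le1$. Hence
$$\|Gh\|^2\le\big(\|P\xi\|+t\sqrt{C_0d}\big)\|h\|.$$
The full-sample version of (9) gives $\|h\|=O_p(t\sqrt d)$. The error in the coefficients is therefore $O_p(\lambda\sqrt d)=o_p(\beta_*)$. So with probability tending to one, the restricted solution has support $\mathcal O$ and $z=b$.

On this event, the unrestricted LASSO equals the restricted one if and only if $W(\xi-G'Gh)\le t$. Otherwise it contains a noise variable. Every atom is orthogonal to $h$, so (9) gives
$$|W(\xi-G'Gh)-W(\xi)|\le\max_\zeta|\zeta'(G'G-I)h|=O_p\big(td\sqrt{L/n}\big)=o_p(t).$$
Moreover, $W(\xi)=\{1+o_p(1)\}w$, because $W$ is homogeneous and $\varrho$-Lipschitz, and $w\ge\tau-1\to\infty$.

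Thus, for each fixed $\delta>0$, the following holds throughout (21) with probability tending to one. The support is $\mathcal O$ if $t\ge(1+\delta)w$, and it contains a noise variable if $t\le(1-\delta)w$.

By Condition 4, some grid point equals $\{2+o(1)\}\sigma w/\sqrt{n_c}$, and this point gives the true model. By Proposition 3, $\hat\lambda$ lies in (21) with probability tending to one, and
$$\frac{\sqrt n\,\hat\lambda}{\sigma w}=\{1+o_p(1)\}\sqrt{\mu(\Sigma)/\mu_n}.$$
Parts (i) and (ii) follow. $\square$

### 6.3 Proof of Proposition 2

The lower bound is Proposition 1. For the upper bound, realize $g$ as $A^{-1}x$, with $x$ as in (5). Then $z_j'g=x_j-\pi_j'x_{\mathcal O}$. Write $r_j=\sqrt{1-\eta^2}\,\ell_j'f+\eta e_j$. Since $\varrho=\sqrt{1-\theta^2/\kappa}/(1-\theta)\ge1$,
$$\varrho\max_jr_j\le W(g)\le\varrho\max_j|r_j|.$$
Some point of the net satisfies $\ell_j'f\ge(1-\eta^2/2)\|f\|$. Therefore $W=W(g)$ satisfies
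$$\varrho\{(1-2\eta^2)\|f\|-\eta\|e\|_\infty\}\le W\le W_+:=\varrho(\|f\|+\eta\|e\|_\infty).$$
With probability tending to one, $\|f\|\ge\sqrt q/2$ and $\|e\|_\infty\le2\sqrt{\log(p-d)}\le2\sqrt{2q\log(3/\eta)}$. We work on this event. Using $\eta^2\le\omega$, we obtain
$$\eta\|e\|_\infty\le6\omega\|f\|,\qquad W\ge(1-14\omega)W_+.\tag{22}$$
As $\omega\le1/56$ and $W\ge0$ always, this gives $w\gtrsim\sqrt q$.

Both $g$ and $(\Sigma_{\mathcal{OO}}^{-1/2}x_{\mathcal O},f,e)$ are standard normal vectors. The linear map taking the latter to $g$ therefore has operator norm one. Replace $f$ by $sf$, where $0\le s\le1$. This moves $g$ by at most $(1-s)\|f\|$, to a vector $\tilde g$ with $W(\tilde g)\le\varrho(s\|f\|+\eta\|e\|_\infty)$. Consequently,
$$\operatorname{dist}(Qg,t\mathcal B_0)\le(W_+-t)/\varrho\qquad\text{for }\varrho\eta\|e\|_\infty\le t\le W_+.$$
By (22) and $6\omega\chi\le1$, the point $t_+=W_+/\chi$ lies in this interval. Since $\chi=1+\kappa\varrho^2$, we get
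$$\operatorname{dist}^2(g,t_+\mathcal B)\le\|Pg\|^2-2t_+c'g+\kappa W_+^2/\chi.$$

On the other hand, $\operatorname{dist}(Qg,t\mathcal B_0)\ge(W-t)_+/\varrho$ for every $t\ge0$. The minimum over $t$ of $\kappa t^2+(W-t)_+^2/\varrho^2$ is $\kappa W^2/\chi$. Thus, with $T=T(g)$,
$$D(g)\ge\|Pg\|^2-2Tc'g+\kappa W^2/\chi.$$
Subtracting the last two displays and applying Lemma 1(ii) gives
$$\kappa(T-t_+)^2\le2(T-t_+)c'g+\kappa(W_+^2-W^2)/\chi.$$
By (22), $W_+^2-W^2\le28\omega W_+^2$. It follows that
$$T\le\frac W\chi\cdot\frac{1+\sqrt{28\omega\chi}}{1-14\omega}+\frac{2|c'g|}\kappa\le\frac W\chi\big(1+11\sqrt{\omega\chi}\big)+\frac{2|c'g|}\kappa,$$
where the second inequality uses $\chi\ge2$ and $28\omega\chi\le1$.

Gaussian concentration gives $T=\tau+O_p(1)$, $W=w+O_p(1)$ and $c'g/\kappa=O_p(1)$. Hence $\tau\le(w/\chi)(1+11\sqrt{\omega\chi})+O(1)$. The proof is complete because $w/\chi\gtrsim\sqrt q/d\to\infty$. $\square$

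### 6.4 Proof of Theorem 4

Divide the sample sizes $n$ into two sets, according to whether $\mu_n\ge4/(d+1)^2$. It suffices to argue along each set that is infinite.

When $\mu_n\ge4/(d+1)^2$, take $\Sigma_{\mathcal{OO}}=I$, $\theta=0$ and $\beta_j=\sigma$ on $\mathcal O$. Conditions 3 and 6 hold, as does the required bound on $\beta_*$. Theorem 3 supplies the design.

When $\mu_n<4/(d+1)^2$, take $\Sigma=I$ and $\beta_j=\beta_*=(\sigma d/6)\sqrt{\log p/n}$ on $\mathcal O$. Here $M=1$, and the last relation in (3) reads
$$\sum_{j\in\mathcal N}(|g_j|-T)_+\le dT-c'g.\tag{23}$$
With probability tending to one, at least $p^{0.1}$ of the $|g_j|$, $j\in\mathcal N$, exceed $1.3\sqrt{\log p}$. Also $c'g=O_p(\sqrt d)$, and $d^2=o(\log p)$ by (6). So (23) forces $T>1.2\sqrt{\log p}$ with probability tending to one. Hence $\tau\ge\{1.2-o(1)\}\sqrt{\log p}$, and Conditions 1–5 hold.

The first part of Proposition 3 now shows that, with probability tending to one,
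$$\hat\lambda>\frac{\sigma\tau}{3\sqrt{n_c}}\ge\frac{\sigma d\tau}{6\sqrt n}\ge\{1.2-o(1)\}\beta_*.$$
On the full sample,
$$\|X'y/n\|_\infty\le\beta_*\big\{1+O_p\big(d\sqrt{\log p/n}\big)\big\}+O_p\big(\sigma\sqrt{\log p/n}\big)=\{1+o_p(1)\}\beta_*,$$
where the last step uses $d\to\infty$. The LASSO is zero whenever $\lambda\ge\|X'y/n\|_\infty$. Thus $\hat\alpha$ is empty with probability tending to one. $\square$
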